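# Piecewise Attention Suffices for Positively Dependent Data: Reproducing Dense Diffusion Sampling from Block Centroids and Few Exact Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

Piecewise sparse attention reads a few tokens exactly and the rest through block centroids. Its existing guarantee concerns one attention call, and does not say whether this information determines the generated sample. We prove that it does, up to small error, for every totally positive law on $[-1,1]^n$. This class includes ferromagnets on any graph at any temperature and total-variation image priors. We work with the ideal denoiser and the continuous-time stochastic sampler. For any $B$ and $\varepsilon$, it suffices for each token to read $n/B$ block centroids and a number of exact tokens **independent of $n$**. The output is then within $\varepsilon$ per token, in expectation, of the dense output for the same seed, with no dense warmup. For fixed $\varepsilon$, the number of attention connections falls to $n^2\exp(-\Omega((\log n)^{1/5}))$. The blocks depend on the data law and may overlap. Our bounds count what each token reads and leave its computation unrestricted.

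## 1 Introduction

A Diffusion Transformer lets every token read every other token at every denoising step. PISA [1] replaces this by an exact-or-approximate rule: a query reads selected blocks exactly and sees the others through their centroids. On video models, this gives samples close to those of the dense model for the same seed.

Two questions remain open in that analysis.

(1) *Sufficiency.* The error bound of [1] depends on the tail mass and the within-block variation of one attention call. It does not identify any data for which centroids and a few exact tokens contain what the denoiser needs.

(2) *Accumulation.* Errors are fed back into the sampler, and early errors matter. On Wan2.1-14B, removing the dense warmup lowers the same-seed PSNR from 22.69 to 12.04 [1].

We answer both questions for *positively dependent* data, where raising the observed value of one token never lowers the estimate of another. We assume no grid, smoothness, Markov property, log-concavity or decay of correlations. Our contributions for this class are as follows.

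1. We prove that $n/B$ centroids and $O_{B,\varepsilon}(1)$ exact tokens per token reproduce the dense stochastic sampler seed by seed (Theorem 3.1).
2. We prove that, on average over signal-to-noise ratios below $s$, the ideal denoiser is determined up to error $\varepsilon$ by $\mathrm{poly}(1/\varepsilon)\,sn$ centroids of fixed blocks (Theorem 3.2).
3. We prove that a per-step error $\delta$ moves the sample at signal-to-noise ratio $T\ge1$ by $O(\delta\log(2nT))$ per token. A dense warmup removes the dependence on $n$ (Theorem 3.3).

## 2 Related Work

**Sparse and Pooled Attention.** PISA [1] and SFA [2] combine exact interactions with pooled ones and analyze a single attention call. We study the whole sampling process, starting from an assumption on the data.

**Locality of Denoisers.** Local denoisers are known to be accurate for Gaussian Markov fields [3], for log-concave laws with local structure [4], and when conditional mutual information decays with distance [5]. These arguments need a geometry in which dependence decays. Our class also contains critical models, coexisting phases and mean-field interactions. To our knowledge, no centroid or bounded-budget theorem was known for it.

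**Error Propagation.** Same-seed bounds for accelerated samplers typically multiply Lipschitz constants across steps [6]. The stability theorem for the probability flow in [7] assumes a uniform Hessian bound. For our data the Lipschitz constant of the denoiser can be $n$, so Grönwall's inequality gives only a factor $e^{nT}$.

**Tools.** We use stochastic localization [8, 9]. Bounding squared nonnegative covariances by their sum is an idea from the random-field Ising model [10]. Lemma C.1 is an entropic form of the many-function Ahlswede–Daykin inequality [11]; see [12] for an entropic proof with four functions. We prove it by the drift method of [13]. The hypercontractive step in Appendix D follows Friedgut's junta theorem [14] and its continuous versions [15]. The main new step is Lemma C.2, which turns the Ahlswede–Daykin inequality into a low-rank statement.

## 3 Methodology

### 3.1 Preliminaries

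Let $\mu$ be a law on $[-1,1]^n$, with one coordinate per token. Define

$$\Phi(y,t)=\log\int e^{y\cdot x-t|x|^2/2}\,\mu(dx),\qquad m=\nabla_y\Phi,\qquad C=\nabla_y^2\Phi .$$

Then $m(y,t)$ and $C(y,t)$ are the mean and covariance of the posterior $\mu_{y,t}(dx)\propto e^{y\cdot x-t|x|^2/2}\mu(dx)$. Thus $m$ is the ideal denoiser at signal-to-noise ratio (SNR) $t$.

We call $\mu$ **positively dependent** if $C_{ij}(y,t)\ge0$ for all $i,j,y$ and all $t\ge 0$. By the FKG inequality [16], this holds for every totally positive (MTP$_2$) law, meaning a law whose density $p$ with respect to a product measure satisfies $p(x\vee x')p(x\wedge x')\ge p(x)p(x')$. Examples are

$$\mu(dx)\propto\exp\Big(-\sum_{i,j}\psi_{ij}(x_i-x_j)\Big)\prod_i\rho_i(dx_i)$$

with arbitrary convex $\psi_{ij}$ and arbitrary $\rho_i$, together with all their marginals.

The **dense sampler** is the stochastic diffusion sampler, written in SNR time:

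$$dY_t=m(Y_t,t)\,dt+dW_t,\qquad Y_0=0 .$$

The Brownian motion $W$ is the *seed*, and the sample is $X=\lim_{t\to\infty} Y_t/t\sim\mu$. We write $m_t=m(Y_t,t)$ and $C_t=C(Y_t,t)$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants unless a subscript says otherwise.

**Key Insights.** Positivity is used in two ways.

*(1) Errors can be sandwiched.* The sampler preserves coordinatewise order. The distance between two ordered trajectories is a difference of token sums, and a sum is easy to control.

*(2) Sorting does not create information.* Sort several suitably coupled posterior samples coordinate by coordinate. A typical sorted vector carries no more information than one original sample. If different runs resolved their coarse structure along unrelated directions, it would reveal something about all of them, which is too much. So the important directions are shared between runs, and fixed blocks can capture them.

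### 3.2 Piecewise Sampling

**Formulation.** A *block* is a nonempty set of tokens, and the *centroid* of a vector on a block is its average there. A **piecewise sampler** has a fixed family of blocks, a switch time $t_0$ and a budget $k$. It runs

$$d\hat Y_t=\hat m_t\,dt+dW_t,\qquad \hat Y_0=0,$$

with the same seed, and outputs $\hat X=\lim \hat Y_t/t$. The prediction $\hat m_{t,i}\in[-1,1]$ may depend only on:

- the block centroids of $W$ up to time $\min(t,t_0)$;
- the increments of $W_j$ on $[t_0,t]$ for $j\in\mathcal S_i$, where $|\mathcal S_i|\le k$ and $\mathcal S_i$ is selected at time $t_0$ from those centroids.

Predictions and selections may also use shared auxiliary randomness that is independent of the seed. Note that $W_j=\hat Y_j-\int\hat m_j$ is the state of token $j$ minus its own accumulated predictions, so token $j$ can supply it.

> **Theorem 3.1 (Total Error of Piecewise Sampling).** Let $\mu$ be a positively dependent law on $[-1,1]^n$, let $B\ge2$, and let $\varepsilon\in(0,1/2)$. There is a piecewise sampler with at most $n/B$ blocks, of total size $n(\varepsilon^{-1}\log 2n)^{O(1)}$, and with budget
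> $$k\le\exp\big(O(\varepsilon^{-12}\log^5(B/\varepsilon))\big),$$
> such that
> $$\sup_{t>0}\mathbb E|\hat m_t-m_t|_1\le\varepsilon n\qquad\text{and}\qquad\mathbb E|\hat X-X|_1\le\varepsilon n .$$

The proof, in Appendix E, combines the next three components.

### 3.3 Centroid Approximation

Given blocks, let $P$ be the orthogonal projection onto the complement of the span of their indicator vectors. The centroids of $y$ determine $(I-P)y$. We keep this part of the input and replace the rest by independent noise $G'\sim N(0,tI)$:

$$Y_t^\circ=(I-P)Y_t+P(t\,m_0+G'). \tag{1}$$

Here $m_0$ is the mean of $\mu$.

> **Theorem 3.2 (Centroids Suffice at Low SNR).** Let $\mu$ be positively dependent, $s\in(0,1]$ and $\eta\in(0,1/2)$. There are $O(\eta^{-45}sn)$ blocks, of total size $n(\eta^{-1}\log2n)^{O(1)}$, such that
> $$\frac1s\int_0^s\mathbb E|m(Y_t^\circ,t)-m_t|^2\,dt\lesssim\eta^{1/4}n .$$

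The denoiser is unchanged in this statement, and the blocks do not depend on the sample. The proof is in Appendix C.

### 3.4 Error Analysis

> **Theorem 3.3 (Same-Seed Stability).** Let $\mu$ be positively dependent. Suppose that $d\hat Y_t=(m(\hat Y_t,t)+e_t)\,dt+dW_t$ and $\hat Y_0=0$, where $e$ is bounded and progressively measurable in a filtration for which $W$ is a Brownian motion. Put $\delta(t)^2=\frac1{nt}\int_0^t\mathbb E|e_u|^2du$. Then for every $T>0$,
> $$\frac{\mathbb E|\hat Y_T-Y_T|_1}{nT}\le8\sup_{t\le T}\delta(t)+4\int_{\min(T,1/n)}^T\delta(t)\,\frac{dt}t .$$

The error $e$ is measured along the approximate trajectory. The proof is in Appendix B.

### 3.5 Covariance-Aware Token Selection

The sampler of Theorem 3.1 proceeds as follows.

- **Prepare.** Choose the blocks of Theorem 3.2 and draw an auxiliary Brownian motion $W^*$.
- **Phase 1.** Until time $t_0$, read only centroids. They determine the surrogate seed $(I-P)W+PW^*$, and hence the state $z$ that this seed reaches at time $t_0$.
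- **Routing.** Let $\mathcal S_i$ index the $k$ largest entries in row $i$ of $C(z,t_0)$.
- **Phase 2.** Token $i$ reads $\mathcal S_i$ exactly and averages over the unread noise.

Appendix D shows that $C_{ij}(z,t_0)$ bounds the influence of token $j$ on token $i$ over the remaining trajectory. This is why one routing decision is enough.

## 4 Consequences

**Efficiency vs. Sequence Length.** Fix $\varepsilon$ and take $\log B=c_\varepsilon(\log n)^{1/5}$ with $c_\varepsilon$ small. Then $k\le\sqrt n$ for large $n$. The number of connections, including those that form the centroids, is $O_\varepsilon\big(n^2e^{-c_\varepsilon(\log n)^{1/5}}\big)$.

**Effect of Warmup.** Suppose an approximation is exact before SNR $t_w$ and has root-mean-square error at most $\delta$ per token afterwards. For $T\ge\max(t_w,1/n)$, Theorem 3.3 bounds the per-token error of the output $\hat Y_T/T$ by

$$\delta\Big(8+4\log\frac{T}{\max(t_w,1/n)}\Big).$$

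**Effect of Centroids.** Theorem 3.1 fails if the centroids are dropped.

**Proposition 4.1.** *Let $\mu$ be uniform on $\{\mathbf 1,-\mathbf 1\}$, which is positively dependent. Every piecewise sampler with no blocks has $\mathbb E|\hat X-X|_1\ge n(1-\sqrt{k/n})$.*

*Proof.* Here $X=b\mathbf 1$, where $b=\pm1$ is a centered symmetric function of the independent paths $W_1,\dots,W_n$. Fix the auxiliary randomness, which fixes $\mathcal S_i$. A given nonempty set lies in a uniformly random $k$-set with probability at most $k/n$. The Hoeffding decomposition and symmetry therefore give $\mathbb E\big(\mathbb E[b\mid W_{\mathcal S_i}]\big)^2\le k/n$. Hence $\mathbb E|\hat X_i-b|\ge1-\mathbb E[\hat X_ib]\ge1-\sqrt{k/n}$. ∎

## 5 Conclusion

For positively dependent data, block centroids can replace the dense warmup, and a bounded number of exact tokens then completes the sample. The result concerns the information that attention must carry. It does not provide a fast kernel, and its exponents are far from practical. Disjoint blocks, deterministic samplers, and a bound of $n^{2-c}$ connections remain open.

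## Appendix A: Notation and Basic Estimates

Throughout, $\mu$ is positively dependent. Hence $0\le C_{ij}\le1$, the map $m(\cdot,t)$ preserves order, and $\Phi(\cdot,t)$ is supermodular. We write $D_t=Y_t-W_t=\int_0^tm_u\,du$, and $\mathcal F_t$ for the filtration of $W$. We use the following standard facts; for the first two see [8, 9].

- **(F1)** $G_t=Y_t-tX$ is a Brownian motion independent of $X$. The law of $X$ given $\mathcal F_t$ is $\mu_{Y_t,t}$, and $\mathbb E\,\mathrm{KL}(\mu_{Y_t,t}\|\mu)\le tn/2$.
- **(F2)** $dm_t=C_t\,dW_t$, and $C_t+\int_0^tC_u^2\,du$ is a martingale.
- **(F3)** (Girsanov.) For $\hat Y$ as in Theorem 3.3, the relative entropy of its path law on $[0,T]$ with respect to that of $Y$ is at most $\frac12\int_0^T\mathbb E|e_t|^2dt$. Equality holds if $e_t$ is a function of $(\hat Y_t,t)$.
- **(F4)** If $\mathbb E_\pi e^{a\varphi}\le e^{a^2v/2}$ for all real $a$, then $|\mathbb E_\nu\varphi|\le\sqrt{2v\,\mathrm{KL}(\nu\|\pi)}$.

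Let $V(t)=\mathbb E\,\mathbf 1^\top C_t\mathbf 1=\mathbb E\operatorname{Var}(\mathbf 1\cdot X\mid\mathcal F_t)$. Estimating $X$ by $Y_t/t$ gives $V(t)\le n/t$ and $\mathbb E|X-m_t|^2\le n/t$. Since $C_{ij}^2\le C_{ij}$, (F2) then gives, for $0<u\le t$,

$$\mathbb E\|C_t\|_F^2\le V(t)\le\frac nt,\qquad\int_t^\infty\mathbb E|C_v\mathbf 1|^2dv\le\frac nt,\qquad\mathbb E|m_t-m_u|^2\le n\log\frac tu. \tag{2}$$

We often use $|a-a'|^2\le2|a-a'|_1$ for $a,a'\in[-1,1]^n$.

## Appendix B: Stability

**Lemma B.1 (Shifts).** *For any random vector $\zeta$, however it depends on $Y_t$,*

$$\mathbb E|m(Y_t+\zeta,t)-m_t|_1\le4\sqrt{n\,\mathbb E|\zeta|_1/t}.$$

*Proof.* Suppress $t$, and let $a$ be the entrywise absolute value of $\zeta$. By monotonicity, the norm is at most $\mathbf 1\cdot m(Y+a)-\mathbf 1\cdot m(Y-a)$. The function $\Phi$ is convex and $1$-Lipschitz in $\ell_1$. So for $h>0$,

$$\pm h\,\mathbf 1\cdot m(Y\pm a)\le\Phi(Y\pm a\pm h\mathbf 1)-\Phi(Y\pm a)\le\Phi(Y\pm h\mathbf 1)-\Phi(Y)+2|a|_1 .$$

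By (F1),

$$\Phi(Y\pm h\mathbf 1)-\Phi(Y)=\pm h\,\mathbf 1\cdot Y/t+\log\mathbb E\big[e^{\mp h\mathbf 1\cdot G_t/t}\mid Y\big].$$

The last term has expectation at most $h^2n/(2t)$ by Jensen's inequality. Adding the two signs bounds the expected norm by $hn/t+4\mathbb E|\zeta|_1/h$. Optimize over $h$. ∎

**Proof of Theorem 3.3.** Let $a_t$ be the entrywise absolute value of $e_t$. Define

$$dZ^\pm=(m(Z^\pm,t)\pm a_t)\,dt+dW,\qquad Z_0^\pm=0.$$

Each of $Z^+-Y$, $Z^+-\hat Y$, $Y-Z^-$ and $\hat Y-Z^-$ starts at zero and solves a linear ODE whose matrix and forcing are entrywise nonnegative. So all four are nonnegative, and

$$\mathbb E|\hat Y_t-Y_t|_1\le h(t):=\mathbb E\,\mathbf 1\cdot(Z_t^+-Z_t^-).$$

By Cauchy–Schwarz, $\int_0^t\mathbb E|e_u|_1du\le nt\,\delta(t)$. The column sums of $C$ are at most $n$, so $h'\le nh+2\mathbb E|e_t|_1$. This gives $h(t)\le6nt\,\delta(t)$ for $t\le1/n$.

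For later times, put $\varphi(y)=\mathbf 1\cdot(t\,m(y,t)-y)$. Then $\varphi(Y_t)=-\mathbb E[\mathbf 1\cdot G_t\mid Y_t]$ satisfies the hypothesis of (F4) with $v=nt$. By (F3) and (F4), $|\mathbb E\varphi(Z_t^\pm)|\le nt\,\delta(t)$. Therefore

$$\Big(\frac ht\Big)'=\frac{\mathbb E\varphi(Z_t^+)-\mathbb E\varphi(Z_t^-)}{t^2}+\frac{2\mathbb E|e_t|_1}t\le\frac{2n\delta(t)}t+\frac{2\mathbb E|e_t|_1}t .$$

Integration by parts gives $\int_{1/n}^T\mathbb E|e_t|_1\,dt/t\le n\delta(T)+n\int_{1/n}^T\delta(t)\,dt/t$. Integrating the display from $1/n$ to $T$ finishes the proof. ∎

## Appendix C: Centroid Approximation

### C.1 Sorting

**Lemma C.1.** *There are a random element $U$ and vectors $X(y,t;U)\sim\mu_{y,t}$ with the following property. Given $(y_r,t_r)_{r\le M}$, sort the vectors $X^r=X(y_r,t_r;U)$ coordinatewise into $X^{(1)}\le\dots\le X^{(M)}$. Then*

$$\sum_r\mathrm{KL}(\mathrm{Law}\,X^{(r)}\,\|\,\mu)\le\sum_r\mathrm{KL}(\mu_{y_r,t_r}\|\,\mu).$$

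*Proof.* Let $U$ be a Brownian motion. Let $Z^r$ be the dense sampler for $\mu_{y_r,t_r}$ with seed $U$, and let $X^r$ be its sample.

Consider any process $dZ=b\,du+dU$ with $Z_0=0$ and bounded adapted drift. Itô's formula and the identity $\partial_t\Phi+\frac12\Delta\Phi+\frac12|m|^2=0$ give

$$\mathcal J_T(Z):=\tfrac12\mathbb E\int_0^T|b_u-m(Z_u,u)|^2du=\tfrac12\mathbb E\int_0^T|b_u|^2du-\mathbb E\Phi(Z_T,T).$$

Replace two such processes $Z,Z'$ by $Z\wedge Z'$ and $Z\vee Z'$. Since $Z-Z'$ has Lipschitz paths, the new processes have the same form, and in each coordinate the two drifts are only permuted. The sum of the terms $|b_u|^2$ is unchanged. The sum of the terms $\Phi$ does not decrease, by supermodularity. Sorting is a finite sequence of such replacements, so

$$\sum_r\mathcal J_T(Z^{(r)})\le\sum_r\mathcal J_T(Z^r).$$

By (F3), $\mathcal J_T(Z^r)$ equals the relative entropy of the path law of $Z^r$ with respect to that of $Y$. By (F1) and data processing, it is at most $\mathrm{KL}(\mu_{y_r,t_r}\|\mu)$. Also by (F3), $\mathcal J_T(Z^{(r)})$ is at least the relative entropy of the law of $Z_T^{(r)}/T$ with respect to that of $Y_T/T$. Let $T\to\infty$ and use lower semicontinuity. ∎

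### C.2 The important directions are shared between runs

Fix $t>0$ and $\eta\in(0,1)$. Let $u$ be uniform on $[t,2t]$ and independent of the seed. Define

$$\bar C=\frac1{\eta t}\,\mathbb E\Big[\int_u^{u+\eta t}C_v\,dv\ \Big|\ u,\mathcal F_u\Big],\qquad\chi=\bar C\mathbf 1,\qquad A=t^2\,\mathbb E\bar C^2 .$$

The matrix $\bar C$ is positive semidefinite. By (F2), $0\le\bar C\le C_u$ entrywise. Hence (2) gives

$$\mathbb E\|C_u-\bar C\|_F^2\le\mathbb E[V(u)-V(u+\eta t)]\le\frac{\eta n}t,\qquad\mathbb E|\chi|_1\le\frac nt,\qquad\mathbb E|\chi|^2\le\frac n{t^2}. \tag{3}$$

**Lemma C.2.** *Let $\lambda=\eta^{13}/3$. If $\Pi$ is a deterministic orthogonal projection with $\|\Pi A\Pi\|\le\lambda$, then $\operatorname{tr}(\Pi A)\le25\,\eta tn$.*

*Proof.* **Step 1: remove large eigenvalues.** Put $\Lambda=1/(\eta t)$. Let $H$ be $\bar C$ with its eigenvalues above $\Lambda$ set to zero.

Zero out the rows and columns of $\bar C$ for which $\chi_i>\Lambda/2$. What remains has operator norm at most $\Lambda/2$. What was removed has squared Frobenius norm at most $2\sum_{\chi_i>\Lambda/2}\chi_i\le4|\chi|^2/\Lambda$. By the Hoffman–Wielandt inequality, the squares of the eigenvalues of $\bar C$ above $\Lambda$ sum to at most $16|\chi|^2/\Lambda$. With $g=\mathbb E\operatorname{tr}(\Pi H^2)$, we get from (3)

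$$\operatorname{tr}(\Pi A)\le t^2g+16\eta tn.$$

It remains to show that $g\le9\eta n/t$.

**Step 2: a sorted vector has little information.** Put $M=\lceil\eta^{-10}\rceil$, so that $M\lambda/t^2\le\Lambda^2/\sqrt M$. Take $M$ independent copies of $(u,W)$, indexed by $r$. Let $\mathcal P$ record all $u_r$ and all seeds up to times $u_r$. Let $\mathcal D$ record the same up to times $u_r+\eta t$. The vectors

$$\xi_r=(W^r_{u_r+\eta t}-W^r_{u_r})/\sqrt{\eta t}$$

together form a standard Gaussian vector $\xi$ independent of $\mathcal P$.

Using one independent $U$, let $X^r=X(Y^r_{u_r+\eta t},u_r+\eta t;U)$. Let $\alpha$ be independent and uniform on $(0,1)$, and put $Z=X^{(\lceil M\alpha\rceil)}$. Convexity of relative entropy, Lemma C.1 and (F1) bound the mutual information:

$$\mathcal I(\xi;Z\mid\mathcal P)\le\mathcal I(\mathcal D;Z)\le\mathbb E\,\mathrm{KL}(\mathrm{Law}(Z\mid\mathcal D)\,\|\,\mu)\le3tn/2 .$$

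By (F4), applied to linear functions of a standard Gaussian,

$$\mathbb E\big|\mathbb E[\xi\mid Z,\mathcal P]\big|^2\le3tn. \tag{4}$$

**Step 3: a predictor of $\xi$.** Define

$$N=\sum_r\Pi\bar C_r^2\Pi,\qquad R=\big(I+N/(4\Lambda^2)\big)^{-1},\qquad\hat\xi_r=\bar C_r\Pi RZ .$$

The matrices $\Pi$ and $R$ commute, and $\hat\xi$ is a function of $(Z,\mathcal P)$.

Averaging $Z$ over $\alpha$ gives $\frac1M\sum_rX^r$. By (F2), $\mathbb E[X^{r'}\xi_r^\top\mid\mathcal P]$ equals $\sqrt{\eta t}\,\bar C_r$ if $r'=r$, and it vanishes otherwise. So

$$\mathbb E\langle\hat\xi,\xi\rangle=\frac{\sqrt{\eta t}}M\,\mathbb E\operatorname{tr}(RN).$$

Let $N'=\sum_r\Pi H_r^2\Pi\preceq N$. The function $x/(1+x/(4\Lambda^2))$ is increasing on $[0,\infty)$ and is at least $x-x^2/(4\Lambda^2)$. Hence $\operatorname{tr}(RN)\ge\operatorname{tr}N'-\operatorname{tr}(N'^2)/(4\Lambda^2)$. We have $\mathbb E\operatorname{tr}N'=Mg$, and independence gives

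$$\mathbb E\operatorname{tr}(N'^2)\le Mg\,(\Lambda^2+M\lambda/t^2)\le2Mg\Lambda^2.$$

Therefore

$$\mathbb E\langle\hat\xi,\xi\rangle\ge\sqrt{\eta t}\,g/2. \tag{5}$$

**Step 4: the predictor is small.** Given $U$, the values $X_i^1,\dots,X_i^M$ are i.i.d., and $Z_i$ is their empirical $\alpha$-quantile. Let $\bar Z_i$ be the $\alpha$-quantile of their conditional law. Then $\mathbb E|Z_i-\bar Z_i|$ is the expected $L^1$ distance on $[-1,1]$ between the empirical and the true distribution function, which is at most $M^{-1/2}$. So $\mathbb E|Z-\bar Z|^2\le2n/\sqrt M$.

The vector $\bar Z$ depends only on $(U,\alpha)$, so it is independent of $N$. Also $RNR\preceq N$ and $\|RNR\|\le\Lambda^2$. Thus

$$\mathbb E|\hat\xi|^2=\mathbb E\,Z^\top RNRZ\le2n\|\mathbb EN\|+2\Lambda^2\,\mathbb E|Z-\bar Z|^2\le6n\Lambda^2/\sqrt M. \tag{6}$$

Cauchy–Schwarz and (4)–(6) give $\eta tg^2/4\le18\,tn^2\Lambda^2/\sqrt M$. Since $\sqrt M\ge\eta^{-5}$, we obtain $g^2\le72\,\eta^2n^2/t^2$. ∎

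### C.3 From directions to blocks

We use column selection [17]. For any matrix $\tilde A$ and integers $q\ge0$, $c\ge1$, there is a set of at most $c$ columns such that projecting $\tilde A$ onto their span leaves a squared Frobenius error of at most

$$\min_{\operatorname{rank}E\le q}\|\tilde A-E\|_F^2+(q/c)\|\tilde A\|_F^2.$$

**Lemma C.3.** *For $t>0$ and $\eta\in(0,1)$, there are $O(\eta^{-45}tn)$ blocks, of total size $O(\eta^{-45}n)$, such that $\int_t^{2t}\mathbb E\|C_vP\|_F^2\,dv\lesssim\eta n$.*

*Proof.* By (3), the integral is at most $2\eta n+2\operatorname{tr}(PA)/t$. So we need $\operatorname{tr}(PA)\lesssim\eta tn$.

The matrix $A$ is positive semidefinite and entrywise nonnegative, with $A_{ii}\le t^2\mathbb E\chi_i$. By (3),

$$\operatorname{tr}A\le tn,\qquad\sum_{i,j}A_{ij}\le n,\qquad\sum_iA_{ii}^2\le t^2n .$$

Put $L=\eta^{-2}$. Call $i$ *bad* if $A_{ii}>Lt$ or $\sum_jA_{ij}>L$. At most $2n/L$ tokens are bad, so their diagonal entries sum to $O(\eta tn)$ by Cauchy–Schwarz. Let $A'$ be $A$ with the bad rows and columns set to zero. Its entries are at most $Lt$, and $\operatorname{tr}(PA)\le2\operatorname{tr}(PA')+O(\eta tn)$.

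Let $\Pi$ be the spectral projection of $A'$ for the interval $(0,\lambda]$. Let $q\le tn/\lambda$ be the number of eigenvalues above $\lambda$. We have $\Pi A\Pi=\Pi A'\Pi$, so Lemma C.2 gives $\operatorname{tr}(\Pi A')\le25\eta tn$. Since $A'\preceq\Pi A'+A'^2/\lambda$, it suffices to achieve

$$\|PA'\|_F^2\lesssim\gamma tn,\qquad\gamma=\eta\lambda. \tag{7}$$

The squared Frobenius distance from $A'$ to rank $q$ is at most $\lambda\operatorname{tr}(\Pi A')\le25\gamma tn$. If $q=0$, then (7) holds with no blocks.

Otherwise, round the entries of $A'$ down to multiples of $\gamma t$ to obtain $\tilde A$. Then $\|A'-\tilde A\|_F^2\le\gamma tn$ and $\|\tilde A\|_F^2\le Ltn$. Apply column selection to $\tilde A$ with $c=\lceil qL/\gamma\rceil$, which leaves an error $O(\gamma tn)$. Take as blocks the nonzero level sets of the selected columns. The span of their indicators contains those columns, so (7) holds.

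Each column gives at most $L/\gamma$ blocks, of total size at most $L/(\gamma t)$. Finally, $cL/\gamma\le2tnL^2/(\gamma^2\lambda)=54\,\eta^{-45}tn$. ∎

Now fix $s$ and $\eta$ as in Theorem 3.2. For $l\ge1$, apply Lemma C.3 with $t_l=2^{1-l}s$ and $\eta_l=\eta\,l^{-10}$, and take all the resulting blocks. Their number is $O(\eta^{-45}sn)$. A level contributes no block once its bound falls below one, so only $O(\log(n/\eta))$ levels contribute. This gives the stated total size.

From now on $P$ refers to this family. Define

$$\omega(t)=\frac1n\int_0^{2t}\mathbb E\|C_vP\|_F^2\,dv=\frac1n\,\mathbb E|P(m_{2t}-m_0)|^2\le1 .$$

Adding blocks can only decrease $\|C_vP\|_F$, so $\omega(t)\lesssim\eta\,l^{-9}$ for $t\le t_l$. Hence

$$\omega(s)^{1/8}+\int_0^s\omega(t)^{1/8}\,\frac{dt}t\lesssim\eta^{1/8}. \tag{8}$$

**Lemma C.4.** *Let $Y_t^\circ$ be as in (1), and let $\zeta$ be any random vector with $\mathbb E|\zeta|^2\le t^2n\,\omega(t)$. Then*

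$$\mathbb E|m(Y_t^\circ+\zeta,t)-m_t|^2\lesssim t\,\mathbb E\|C_tP\|_F^2+n\,\omega(t)^{1/4}.$$

*Proof.* Extend $G'$ to a Brownian motion $W''$ independent of $Y$, with $W''_t=G'$. Run the dense sampler for the posterior $\mu_{Y_t,t}$ with this seed:

$$dQ_v=m(Y_t+Q_v,t+v)\,dv+dW''_v,\qquad Q_0=0.$$

Let $\tilde X$ be its sample. By (F1), given $\tilde X$ the vectors $Y_t$ and $Q_t$ are independent with law $N(t\tilde X,tI)$. So $\tilde Y=(I-P)Y_t+PQ_t$ has the law of $Y_t$. The Gaussian Poincaré inequality, applied given $\tilde X$ and $(I-P)Y_t$, yields

$$\mathbb E|m(\tilde Y,t)-m_t|^2\le2t\,\mathbb E\|C_tP\|_F^2 .$$

Next,

$$\tilde Y-Y_t^\circ=\int_0^tP\big(m(Y_t+Q_v,t+v)-m_0\big)\,dv,$$

and $Y_t+Q_v$ has the law of $Y_{t+v}$. So $\mathbb E|\tilde Y-Y_t^\circ|^2\le t^2n\,\omega(t)$, and $\mathbb E|Y_t^\circ+\zeta-\tilde Y|_1\le2tn\sqrt{\omega(t)}$. Apply Lemma B.1 at $\tilde Y$. ∎

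**Proof of Theorem 3.2.** Take $\zeta=0$ and average over $t\in[0,s]$. The result is $O\big(n\omega(s)+n\omega(s)^{1/4}\big)=O(\eta^{1/4}n)$. ∎

### C.4 Replacing the warmup

**Lemma C.5.** *Put $t_0=\eta s^2$, and let $W^*$ be a Brownian motion independent of $W$. Let $Y^\flat$ be the dense sampler with seed $W^\flat_t=W_t+P(W^*-W)_{\min(t,t_0)}$, and let $D^\flat=Y^\flat-W^\flat$. Then for every $T>0$,*

$$\mathbb E|D_T-D^\flat_T|_1\lesssim\eta^{1/32}nT .$$

*Proof.* Take a further independent Brownian motion $W^{**}$. Let $Y'$ be the dense sampler with seed $W'=(I-P)W+PW^{**}$, and let $D'=Y'-W'$.

The process $\hat Y=D+W'$ is a perturbed sampler for the seed $W'$, with error $e_t=m_t-m(\hat Y_t,t)$. Taking $G'=W_t^{**}$ in (1), we have $\hat Y_t=Y_t^\circ+P(D_t-tm_0)$. The last term satisfies the hypothesis of Lemma C.4, so $\delta(t)^2\lesssim\omega(t)^{1/4}$. Theorem 3.3 and (8) give $\mathbb E|D_T-D'_T|_1\lesssim\eta^{1/8}nT$ for $T\le s$.

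The seed $W^\flat$ is a Brownian motion with $(I-P)W^\flat=(I-P)W$. So the same bound holds between $D^\flat$ and $D'$. Thus $\mathbb E|D_T-D_T^\flat|_1\lesssim\eta^{1/8}nT$ for $T\le s$.

For $T>s$, let $\zeta=Y_s^\flat-Y_s$. Then $\mathbb E|\zeta|_1\lesssim\eta^{1/8}ns+n\sqrt{t_0}\lesssim\eta^{1/8}ns$. Redefine $\hat Y$ to equal $Y$ until time $s$ and $Y^\flat-\zeta$ afterwards. This is a perturbed sampler for the seed $W$. Its error is zero until $s$, and is $m(Y_t^\flat,t)-m(Y_t^\flat-\zeta,t)$ afterwards. By Lemma B.1, $\delta(t)^2\lesssim\eta^{1/16}\sqrt{s/t}$ for $t\ge s$. Theorem 3.3 gives $\mathbb E|\hat Y_T-Y_T|_1\lesssim\eta^{1/32}nT$. To finish, note that $D_T^\flat-D_T=(D_s^\flat-D_s)+(\hat Y_T-Y_T)$. ∎

## Appendix D: Covariance-Aware Token Selection

**Lemma D.1.** *Let $0<t_0<1\le T_*$ and $\theta\in(0,1)$. Put*

$$K=1+\log\frac{T_*}{t_0},\qquad\tau=\Big(\frac\theta K\Big)^4,\qquad\Gamma=\frac{\sqrt{T_*}}{\theta t_0},\qquad k=\Big\lceil\Gamma\Big(\frac\Gamma{\theta^2\tau}\Big)^{3/\tau}\Big\rceil .$$

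*Let $z=Y_{t_0}$. Let $\mathcal S_i$ index the $k$ largest entries in row $i$ of $C(z,t_0)$, or all entries if $k\ge n$. For $T\in(t_0,T_*]$, put $f=(D_T-D_{t_0})/T$. There is a vector $\hat f$ with $\mathbb E|f-\hat f|_1\lesssim\theta n$, such that each $\hat f_i$ depends only on $z$ and the increments of $(W_j)_{j\in\mathcal S_i}$ on $[t_0,T]$.*

*Proof.* Given $z$, each $f_i\in[-1,1]$ is a function of the seed increments on $[t_0,T]$. Let $\mathsf O_\tau$ be the Ornstein–Uhlenbeck semigroup on these increments. Define $\hat f_i$ as the conditional expectation of $\mathsf O_\tau f_i$ given $z$ and the increments indexed by $\mathcal S_i$.

**Step 1: smoothing changes little.** Put $\rho=e^{-\tau}$., Let $W'=W$ until $t_0$, and let $dW'=\rho\,dW+\sqrt{1-\rho^2}\,dW''$ afterwards, with $W''$ independent. Then $\hat Y=D+W'$ is a perturbed sampler for $W'$. Its error $m_t-m(\hat Y_t,t)$ vanishes until $t_0$.

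Since $dW=dG+(X-m_t)\,dt$, for $t>t_0$ we can write

$$\hat Y_t=tX+\tilde G-(1-\rho)\int_{t_0}^t(X-m_v)\,dv .$$

Here $G_t$ and $\tilde G$ are jointly Gaussian and independent of $X$. Each has law $N(0,tI)$, and their cross-covariance is $\rho'tI$ with $\rho'\ge\rho$. The Hermite expansion and (2) give

$$\mathbb E|m(tX+\tilde G,t)-m_t|^2\le2(1-\rho)\,t\,\mathbb E\|C_t\|_F^2\le2\tau n .$$

The remaining shift has $\ell_1$ norm at most $2\tau tn$. Lemma B.1 now gives $\delta(t)\lesssim\tau^{1/4}$. By Theorem 3.3 and Jensen's inequality,

$$\mathbb E|f-\mathsf O_\tau f|_1\lesssim\tau^{1/4}Kn=\theta n.$$

**Step 2: covariance bounds influence.** Let $J(T,v)=\partial Y_T/\partial Y_v$, the propagator of $\dot J=C_tJ$. Since $C_t\ge0$ entrywise, we have $I\le J(T,v)\le J(T,t_0)$ entrywise for $v\in[t_0,T]$.

The Malliavin gradient $\nabla_jf_i\in L^2[t_0,T]$ of $f_i$ with respect to $W_j$ is the function $v\mapsto(J(T,v)-I)_{ij}/T$. Differentiating $\mathbb E[Y_T\mid Y_{t_0}=z]=z+(T-t_0)\,m(z,t_0)$ gives $\mathbb E[J(T,t_0)\mid z]=I+(T-t_0)\,C(z,t_0)$. Hence

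$$\mathbb E\big[\|\nabla_jf_i\|\mid z\big]\le w_{ij}:=\sqrt{T_*}\,C_{ij}(z,t_0).$$

By (2) and Markov's inequality, the expected fraction of tokens $i$ with $\sum_jw_{ij}>\Gamma$ is at most $\theta$. These tokens contribute at most $2\theta n$ to the error.

**Step 3: small influences can be averaged out.** Condition on $z$, and fix any other token $i$. For $j\notin\mathcal S_i$ we have $w_{ij}\le\Gamma/k\le1$.

Let $\phi_j=\|\nabla_j\mathsf O_{\tau/2}f_i\|$. Then $\mathbb E\phi_j\le w_{ij}$. Since $|f_i|\le1$, Gaussian integration by parts gives $\phi_j\le\tau^{-1/2}$. Nelson's hypercontractivity states that $\|\mathsf O_{\tau/2}\phi\|_2\le\|\phi\|_p$ for $p=1+e^{-\tau}$. Because $2/p=1+\tanh(\tau/2)\ge1+\tau/3$, we obtain

$$\mathbb E\|\nabla_j\mathsf O_\tau f_i\|^2\le\|\mathsf O_{\tau/2}\phi_j\|_2^2\le\|\phi_j\|_p^2\le\tau^{-1}w_{ij}^{1+\tau/3}.$$

The Poincaré inequality in the unread coordinates then gives

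$$\mathbb E(\mathsf O_\tau f_i-\hat f_i)^2\le\tau^{-1}\,\Gamma\,(\Gamma/k)^{\tau/3}\le\theta^2 .$$

Combining the three steps proves the lemma. ∎

## Appendix E: Proof of Theorem 3.1

It suffices to obtain errors $O(\varepsilon n)$ and then rescale $\varepsilon$. Set

$$\theta=\varepsilon^3,\qquad\eta=\theta^{32},\qquad s=c\,\eta^{45}/B,\qquad t_0=\eta s^2,\qquad T_*=\varepsilon^{-2}.$$

For a small absolute constant $c$, the family of Appendix C.3 has at most $n/B$ blocks and the required total size.

Let $Y^\flat$ be as in Lemma C.5, with $W^*$ as the auxiliary randomness. Until time $t_0$, its seed is $(I-P)W+PW^*$, which the centroids and $W^*$ determine. After $t_0$, its seed has the same increments as $W$. Apply Lemma D.1 to $Y^\flat$. Since $K=O(\log(B/\varepsilon))$, the budget satisfies $\log k=O(\varepsilon^{-12}\log^5(B/\varepsilon))$.

Put $\hat D_T=D_T^\flat$ for $T\le t_0$, and $\hat D_T=D^\flat_{t_0}+T\hat f$ for $t_0<T\le T_*$. Coordinate $i$ of $\hat D_T$ uses only information available to token $i$ at time $T$. By Lemmas C.5 and D.1,

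$$\mathbb E|\hat D_T-D_T|_1\lesssim\varepsilon^3nT\qquad(0<T\le T_*).$$

For $t>0$, let $T=\min(t,T_*)$. Define $\hat m_t$ by clipping

$$\frac{\hat D_T-\hat D_{(1-\varepsilon^2)T}}{\varepsilon^2T}$$

to $[-1,1]^n$. This defines a piecewise sampler.

In expected $\ell_1$ norm, $\hat m_t$ is within $O(\varepsilon n)$ of the average of $m_v$ over $v\in[(1-\varepsilon^2)T,T]$. By (2), that average is within $O(\varepsilon n)$ of $m_T$. For $t>T_*$, we also have

$$\mathbb E|m_t-m_{T_*}|^2\le\mathbb E|X-m_{T_*}|^2\le\varepsilon^2n.$$

Hence $\mathbb E|\hat m_t-m_t|_1\lesssim\varepsilon n$ for every $t>0$. Finally, $\hat m_t$ is constant after $T_*$, so $\hat X=\hat m_{T_*}$ and $\mathbb E|\hat X-X|_1\lesssim\varepsilon n$. ∎
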